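# Inverting the Optimal Policy: From Actions to World Models under Continuous Sensor Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for extracting a stochastic world model from a model-free agent rely on many goals. In a finite MDP this looks unavoidable, since a deterministic policy for one goal is a finite table. We prove that the obstruction disappears when the state is observed through continuous noise. Consider an $n$-state environment whose transition matrices are invertible and have a positive product, observed through a positive analytic sensor with pairwise non-proportional likelihood ratios. A single Gaussian measurement with generic means qualifies. Any deterministic optimal policy for *one unknown reward*, provided it keeps using its observations, then determines the environment up to an explicit rescaling, among all models with at most $n$ states and positive analytic sensors. The rescaling leaves the transition kernel unchanged if the sensor is known or the agent can wait. No Q-values or action probabilities are used. For a known sensor we also prove Lipschitz stability over compact classes of such kernels. For richer known sensors, and policies that distinguish between known states, we give a polynomial extraction algorithm and an extension to continuous state spaces with positive continuous transition densities.

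## 1 Introduction

**Motivation.** Letcher et al. [1] ask when a model-free agent implicitly contains a model of its environment. They show that a stochastic kernel on $n$ states is determined by the Q-values of $n$ known generic rewards. Richens et al. [2] need only a policy, but require competence on a large family of sequential goals. Neither result covers an agent that solves one task, has an unknown reward, and shows us only its actions.

The available evidence about this agent is negative. A deterministic optimal policy on $n$ states and $m$ actions carries at most $n\log_2 m$ bits about the kernel [3]. Even the optimal actions for *all* state-action rewards leave a continuum of kernels [4].

These arguments assume that the state is observed perfectly. An agent with a noisy sensor must weigh new evidence against its prediction of the current state, and that prediction depends on the dynamics. This suggests two questions:

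1. *Can the actions taken for a single task determine the world model?*
2. *Can the model be read off stably and efficiently?*

We give conditions under which both answers are yes. The difficulty is that an optimal action is a discontinuous function of the belief, with an unknown decision boundary. A rival explanation may change the kernel, the sensor and the reward together in order to reproduce that boundary. We therefore prove a statement that does not involve the boundary: after a suitable block of actions, inequivalent Bayesian filters have *no* non-constant measurable function in common.

**Contributions.** Call an environment *regular* if it satisfies the conditions on the kernel and sensor given in the abstract (Definition 1).

1. *Finite spaces.* We characterise exactly when a model with no more states than a regular environment can reproduce a behaviour that keeps using feedback (Theorems 1 and 2). For one-hot observations with Gaussian noise of any positive variance, this covers every reward for which no constant action is optimal in the underlying MDP (Corollary 1).
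2. *Approximate recovery.* With known sensor and initial law, and over a compact class of regular environments, model error is at most a constant times the probability of choosing a different action (Theorem 3). Under a margin condition, regret $\delta$ gives model error $O(\sqrt\delta)$ (Corollary 2).
3. *Continuous spaces.* With a known universal sensor and initial law, the first two decisions for a non-degenerate task determine any positive continuous transition density on a compact state space (Theorem 4).
4. *Extraction.* With a known full-rank Gaussian sensor and a uniform initial state, $\tilde O(mn^2/\epsilon^2)$ action queries recover any kernel without zero columns. The policy must be constant near each known state, and not the same at all of them (Theorem 5).

**Limitations.** We query the agent after action sequences that it might not choose itself. Continuous observations are essential, since the result is false for finite alphabets (Section 3.1.1). The constant in Theorem 3 is not explicit. The algorithm needs a stronger sensor than the identification theorem and queries very unlikely observations. We report no experiments.

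## 2 Problem Setting

We describe finite state spaces here and defer the general case to Section 3.2. The action set $\mathcal A$ has size $m\ge2$, and observations lie in $\mathbb R^d$. Beliefs are row vectors, and $[x]=x/(x\mathbf 1)$ denotes normalisation.

**Worlds.** A *world* $W=(P,p,b_0)$ on $n$ states consists of stochastic matrices $P_a$, an initial law $b_0$, and a sensor $p$. The sensor assigns to each state $i$ a positive real-analytic density $p_i$ on $\mathbb R^d$. After each action, the agent sees a sample from the density of the new state.

Let $D(o)=\operatorname{diag}(p_i(o))$. For an action word $w=a_1\cdots a_t$ and observations $o=(o_1,\dots,o_t)$, the belief is

$$b_w(o)=[\,b_0T_w(o)\,],\qquad T_w(o)=P_{a_1}D(o_1)\cdots P_{a_t}D(o_t).\tag{1}$$

When $w$ is played, $o$ has the positive density $b_0T_w(o)\mathbf 1$. Hence "almost surely" means Lebesgue-almost everywhere, in every world.

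**Definition 1 (Regular worlds).** A kernel is *mixing* if some product of the matrices $P_a$ is entrywise positive. A world with $n\ge2$ states is *regular* if:

- its kernel is mixing and every $P_a$ is invertible;
- no two of the $n(n-1)$ likelihood ratios $p_i/p_j$, $i\ne j$, are proportional.

The first condition holds for almost every kernel. It also holds for every communicating MDP after replacing $P_a$ by $(1-\theta)P_a+\theta I$, for all but finitely many $\theta\in(0,1)$. For a Gaussian sensor $p_i=\mathcal N(\mu_i,\sigma^2I)$, the second condition says that the differences $\mu_i-\mu_j$ are distinct. This holds for one-hot means, and for almost every choice of means even when $d=1$.

**Belief policies.** A *belief policy* is a family of Borel maps $\chi_w$ from beliefs to actions. Its *behaviour* is

$$Y_w(o)=\chi_w(b_w(o)).$$

We have access to the behaviour only.

For a reward $r(s,a)$ and a discount $\gamma\in[0,1)$, the optimal action-value $Q^*(b,a)$ is a continuous function of the belief [5]. Rewards are not separately observed. We call a Borel selection $\chi(b)\in\arg\max_aQ^*(b,a)$ an *optimal policy*. Approximate planners that act on the belief are also belief policies.

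**Feedback.** A constant action is optimal for some reward in every world, so it reveals nothing. We say that a behaviour *uses feedback* if every word of length at most $8n^4$ occurs as a consecutive block in some word $w$ for which $Y_w$ is not almost surely constant. We fix a finite set $\mathcal W$ of such *witnesses*, covering all these blocks.

If a behaviour does not use feedback, there is a block of actions after which the agent never again responds to any observation, past or future.

**Tilts.** A world $W'$ is a *tilt* of $W$ if, after relabelling its states,

$$P'_a=\lambda_aF^{-1}P_aG,\qquad p'_i(o)=v(o)\,\frac{f_i}{g_i}\,p_i(o),\qquad b'_0=[b_0F].\tag{2}$$

Here $F=\operatorname{diag}(f)$ and $G=\operatorname{diag}(g)$, and the vectors $f,g$, the scalars $\lambda_a$ and the function $v$ are positive. Substitution in (1) gives $b'_w=[b_wF]$. A world and its tilts therefore have exactly the same belief-policy behaviours.

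Row sums in (2) force $\lambda_aP_ag=f$ for every $a$. We call $P$ *responsive* if the only positive vectors $g$ for which all the $P_ag$ are proportional are the constant ones. A mixing kernel with a wait action ($P_a=I$) is responsive, and so is almost every kernel when $m\ge3$ (Appendix A.3).

## 3 Main Results

**Notation.** Primes mark a rival world and its policy, with the same actions and observation space as the true world. Table 1 summarises the results. In every row the reward is unknown and a single task is used.

Table 1: What the actions determine. The conditions on the policy and initial law are given in the theorems.

| States | Kernel | Sensor | Conclusion |
|---|---|---|---|
| Finite | Invertible, mixing | Unknown, as in Definition 1 | World up to tilt (Theorem 2) |
| Finite | Invertible, mixing | Known, as in Definition 1 | $P$, with Lipschitz error (Theorem 3) |
| Compact | Positive continuous density | Known, universal | $P$ (Theorem 4) |
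| Finite | No zero column | Known, full-rank Gaussian | $P$, in polynomially many queries (Theorem 5) |

### 3.1 Finite Space

#### 3.1.1 Exact Setting

Our central result concerns beliefs alone.

**Theorem 1 (No common decisions).** *Let $W$ be a regular world with $n$ states. Let $W'$ be any world with at most $n$ states that is not a tilt of $W$. Then there is an action word of length at most $8n^4$ such that the following holds for every word $w$ containing it as a block. If bounded Borel functions $\chi,\chi'$ satisfy*

$$\chi(b_w(o))=\chi'(b'_w(o))\quad\text{almost surely},$$

*then both sides are almost surely constant.*

Proof in Appendix A.2.

The rival need not be regular. The idea is that a shared decision is unaffected by any change of observations that preserves $b_w$, and also by any change that preserves $b'_w$. Unless the worlds are tilts of each other, these two kinds of change together generate all directions.

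**Theorem 2 (Identification).** *Let $W$ be regular with $n$ states, and let $Y$ be the behaviour of a belief policy of $W$ that uses feedback. Suppose a belief policy of a world $W'$ with at most $n$ states agrees with $Y$ almost surely on the words in $\mathcal W$.*

*(a) $W'$ has exactly $n$ states and is a tilt of $W$.*

*(b) If $P$ is responsive, then after relabelling $P'=P$, $b_0'=b_0$, and $p'_i/p'_j=p_i/p_j$ for all $i,j$.*

*(c) If the two worlds have the same sensor, then $P'=P$ and $b_0'=b_0$.*

*In particular, this applies when the two policies are optimal for arbitrary, possibly different, rewards and discount factors.*

Proof in Appendix A.3.

For Gaussian sensors, feedback follows from simple conditions on the task.

**Corollary 1.** *Let the kernel be invertible, with a positive product of length $\ell$. Let the sensor be $\mathcal N(\mu_i,\sigma^2I)$ with any $\sigma>0$. In each case below, Theorem 2 applies to every optimal policy, with witnesses of length at most $8n^4+\ell$.*

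*(a)* ***One-hot observations.*** *The means are $\mu_i=e_i$, and no single action is optimal at every state of the fully observed MDP.*

*(b)* ***Scalar observations.*** *The means $\mu_1<\dots<\mu_n$ have distinct differences, and no action maximises $Q^*(b,\cdot)$ at both point masses $b=\delta_1$ and $b=\delta_n$.*

Proof in Appendix A.3.

The condition on the reward in (a) is necessary: if it fails, a constant policy is optimal. When it holds, the policy is a finite table at $\sigma=0$, but determines every transition probability at each known $\sigma>0$.

**Why continuous noise matters.** Take two states and a binary sensor that is correct with probability $0.9$. Let $r(s,a)=\mathbf 1[a=s]$, $\gamma=1/4$ and $b_0=\delta_1$, and let all transition probabilities lie in $(0.4,0.6)$.

The last symbol observed has posterior probability at least $6/7$. Copying it therefore has immediate advantage at least $5/7$, while discounted continuation values differ by at most $1/3$. So one policy, which always uses its last observation, is uniquely optimal on an open set of kernels. For finite alphabets, identification from deterministic actions fails even generically.

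#### 3.1.2 Approximate Setting

Measure the disagreement between two behaviours in the true world by

$$\operatorname{dis}(Y,Y')=\max_{w\in\mathcal W}\ \Pr\nolimits_W\big[Y_w(o)\ne Y'_w(o)\big].$$

**Theorem 3 (Stability).** *Let $W=(P,p,b_0)$ be regular, and let $Y$ be the behaviour of a belief policy of $W$ that uses feedback. Let $\mathcal K\ni P$ be a compact set of invertible mixing kernels on the same states. There is a constant $C$, depending on $W,Y,\mathcal W,\mathcal K$, such that*

$$\|P'-P\|\le C\operatorname{dis}(Y,Y')$$

*for every $P'\in\mathcal K$ and every belief-policy behaviour $Y'$ of $(P',p,b_0)$.*

Proof in Appendix A.4.

The bound is uniform over rival policies, so a wrong model cannot be compensated by changing the reward or the planner. It also has a consequence for agents that do not compute beliefs.

**Corollary 2 (Regret).** *In Theorem 3, let $Y$ come from an optimal policy. Assume the margin condition $\Pr_W[\operatorname{gap}(b_w)\le s]\le C_0s$ for all $s>0$ and $w\in\mathcal W$, where $\operatorname{gap}$ is the difference between the two largest Q-values. Let $\hat Y$ be any measurable map from histories to actions with*

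$$\mathbb E_W\big[\max_aQ^*(b_w,a)-Q^*(b_w,\hat Y_w)\big]\le\delta\qquad(w\in\mathcal W),$$

*where $\delta>0$. Put $\kappa=(C_0+1)\sqrt\delta$. Then $P$ has a belief policy whose disagreement with $\hat Y$ is at most $\kappa$. Every $P'\in\mathcal K$ with this property satisfies $\|P'-P\|\le2C\kappa$.*

*Proof.* If $\hat Y_w\neq Y_w$, then either the gap is at most $\sqrt\delta$ or the loss exceeds $\sqrt\delta$. The margin condition and Markov's inequality give $\operatorname{dis}(Y,\hat Y)\le\kappa$. Now apply the triangle inequality and Theorem 3. □

### 3.2 Continuous Space

Let $\mathcal S$ be a compact metric space and $b_0$ a law of full support. In this section and the next, the agent also receives an observation of the initial state.

The sensor has density $e^{\ell_o(s)}$ with respect to a reference probability measure on an arbitrary observation space, where $\ell_o\in C(\mathcal S)$. We call it *universal* if the law of $\ell_o$ has full support in $C(\mathcal S)$ modulo constants. An example is a sequence of features $\varphi_j(s)$ with independent standard Gaussian noise, where the $\varphi_j$ span a dense subspace of $C(\mathcal S)$ and $\sum_j\|\varphi_j\|_\infty<\infty$.

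**Theorem 4 (Continuous).** *Consider two environments that share $\mathcal S$, $b_0$ and a universal sensor. Let their kernels $P,P'$ have positive, jointly continuous densities with respect to $b_0$. Give each its own continuous reward and discount factor.*

*In the first environment, assume that the states $s$ at which $Q^*(\delta_s,\cdot)$ has a unique maximiser are dense, and that this maximiser is not the same at all of them.*

*Suppose the sets of optimal actions agree almost surely after the first observation, and also after the second observation for each choice of first action. Then $P'=P$.*

Proof in Appendix A.5.

## 4 Method

We now give an explicit procedure for finite state spaces. A *query* presents a history to the agent and returns its action.

**Warmup.** With two states, the log-odds of the belief equal $y+U$. Here $y$ is the log-odds of the agent's prediction, and $U$ is the log-likelihood ratio of the new observation.

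Suppose the agent takes action $\alpha$ when nearly sure of the first state, and another action when nearly sure of the second. Draw $U$ uniformly from a long interval $[-L,L]$. However the agent behaves in between,

$$\Pr[\text{action}=\alpha]=\text{constant}+\frac{y}{2L}.$$

Randomising the observation thus turns a deterministic decision into a linear measurement of the prediction. This is the principle of dithering [6].

**Many states.** We suppress all but two states with randomised evidence and measure one ratio at a time.

**Theorem 5 (Extraction).** *Assume the following.*

- *The initial state is uniform and is observed through the sensor.*
- *The sensor is a known Gaussian $\mathcal N(\mu_i,\sigma^2I)$ with affinely independent means.*
- *Every column of every $P_a$ sums to at least $\beta\in(0,1]$.*
- *The agent follows a stationary belief policy that takes action $\alpha_i$ whenever $b_i\ge1-\eta$, where $\eta\in(0,1/2)$ and the $\alpha_i$ are not all equal.*

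*Then a randomised algorithm, given $\beta,\eta$ and $\epsilon,\delta\in(0,1)$, recovers every row of $P$ to $\ell_1$-error $\epsilon$ with probability at least $1-\delta$. It uses*

$$O\Big(\frac{mn^2}{\epsilon^2}\,\log^2\frac{n}{\beta\eta}\,\log\frac{mn}{\delta}\Big)$$

*queries, each containing at most two observations.*

Proof in Appendix A.6.

For an optimal agent with rewards in $[0,1]$ and action gap at least $\Delta>0$ at each point mass, one may take $\eta=\Delta(1-\gamma)/3$. This is because $|Q^*(b,a)-Q^*(\delta_i,a)|\le(1-b_i)/(1-\gamma)$. Up to logarithms, the query count equals the usual number of simulator samples used to estimate $P$ to the same accuracy.

## 5 Related Work

**World models from agents.** Letcher et al. [1] invert the Bellman equation using Q-values and known rewards. One generic goal suffices for deterministic finite dynamics, and their guarantee for general stochastic dynamics uses as many goals as states. Richens et al. [2] extract a model from policies for sequential goals. Cifuentes [7], Nayebi [8] and the preprint [9] develop this line under partial observability, again for families of tasks. Those works vary the goal, whereas we fix the goal and vary the observations. The negative results of Harwood et al. [3] and Batra [4] concern perfect observation and are consistent with ours.

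**Value equivalence.** Grimm et al. [10] observe that many models can be equally useful for planning. Theorems 2 and 3 limit this freedom. In a regular world, a model of no greater size that reproduces an optimal feedback policy for even one task must be a tilt of the truth.

**Inferring an agent's beliefs.** Inverse rational control [11] and the method of Reddy et al. [12] fit an agent's internal model to its behaviour. Chang et al. [13] identify POMDP dynamics from the statistics of observed trajectories, which Theorem 2 does not use. Inverse filtering [14] recovers model parameters from the posterior beliefs themselves. We see only an unknown finite-valued function of those beliefs.

**Geometric control.** The closest mathematical precedent is Sussmann's uniqueness theorem for minimal realisations of analytic control systems [15]. Our outputs are merely measurable and may change with time, and we identify the filter up to a diagonal rescaling. Lemma 1 is a version of the standard accessibility argument for discrete-time systems [16]. The use of distinct eigenvalue differences in Lemma 3 follows Jurdjevic and Kupka [17]. The product-or-graph alternative is Goursat's lemma. In information-theoretic terms, Theorem 1 says that the two beliefs have zero Gács–Körner common information [18].

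## 6 Conclusion

In a regular world, deterministic behaviour that is optimal for one task and keeps using feedback determines the world up to a tilt. It determines the kernel itself when the sensor is known or the kernel is responsive. Variation in noisy observations can therefore do the work that goal diversity does under perfect observation.

**Limitations.** Our results say what can be decoded from behaviour. They do not say how an agent represents this information internally. We do not identify the reward, and our guarantee for an unknown sensor concerns only its likelihood ratios.

**Future directions.** It remains open whether extraction from an unknown scalar sensor is possible with polynomially many queries. It would also be useful to describe what is identified when the true kernel is singular.

## A Proofs

### A.1 Supporting Results

We regard beliefs as points of real projective space $\mathbb P^{n-1}$, on which $\mathrm{PGL}_n=\mathrm{PGL}_n(\mathbb R)$ acts from the right. Actions are encoded as real numbers, and functions on the simplex are extended to $\mathbb P^{n-1}$ by zero.

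Let $\mathfrak l\cong\mathfrak{sl}_n(\mathbb R)$ be the Lie algebra of $\mathrm{PGL}_n$, that is, matrices modulo scalars. We use three classical facts [19].

- $\mathfrak l$ is simple.
- Every derivation of $\mathfrak l$ has the form $[Z,\cdot\,]$.
- Every automorphism of $\mathfrak l$ has the form $X\mapsto S^{-1}XS$ or $X\mapsto-S^{-1}X^\top S$, with $S\in\mathrm{GL}_n(\mathbb R)$. For $n=2$ the first form suffices.

A function is *locally constant at $o$* if it equals a constant almost everywhere near $o$. A Borel subset of the image of a submersion is null exactly when its preimage is null. With Fubini's theorem, this gives:

> **(S)** If $o\mapsto(x(o),x'(o))$ is a submersion at $o_0$ into a product of manifolds, and $\chi(x(o))=\chi'(x'(o))$ almost everywhere, then this function is locally constant at $o_0$.

For the next two lemmas, let $H$ be a Lie group of dimension at most $N$, and let $M_a:\mathbb R^d\to H$ be real-analytic maps. Put

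$$M_w(o)=M_{a_1}(o_1)\cdots M_{a_t}(o_t).$$

Let $R_w(o)$ be the image of the right-trivialised differential $(dM_w)M_w^{-1}$ at $o$, and let $\mathfrak g$ be the span of all the spaces $R_w(o)$. Call $o$ *good for $w$* if $R_w(o)=\mathfrak g$.

**Lemma 1 (Accessibility).** *The space $\mathfrak g$ is a Lie subalgebra invariant under every $\operatorname{Ad}M_a(o)$. There is a word $u$ with $|u|\le N^2$ whose good points form an open set $\Omega$ of full measure. If $w$ contains $u$ and the corresponding block of $o$ lies in $\Omega$, then $o$ is good for $w$.*

*Proof.* The product rule gives

$$R_{uv}(o,\tilde o)=R_u(o)+\operatorname{Ad}(M_u(o))\,R_v(\tilde o).\tag{3}$$

Let $L_j$ be the span of the spaces $R_w(o)$ with $|w|\le j$. By (3),

$$L_{j+1}=L_1+\sum_{a,o}\operatorname{Ad}(M_a(o))L_j.$$

The chain is therefore constant after its first repetition. So $\mathfrak g=L_N$, and $\mathfrak g$ is invariant.

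Differentiating $\operatorname{Ad}(M_w(\tilde o)M_w(o)^{-1})\mathfrak g=\mathfrak g$ at $\tilde o=o$ gives $[R_w(o),\mathfrak g]\subseteq\mathfrak g$. Hence $\mathfrak g$ is a subalgebra.

Suppose $R_u(o)\ne\mathfrak g$. The spaces $\operatorname{Ad}(M_u(o))R_v(\tilde o)$ with $|v|\le N$ span $\mathfrak g$, so appending some such $v$ increases the dimension. After at most $N$ steps we reach a word with a good point. By analyticity, its good points form an open set of full measure. The last claim follows from (3) and invariance. □

**Lemma 2 (Patching).** *Let $u$ be as in Lemma 1, and let $w$ contain $uu$. A measurable function of $o$ that is locally constant at every good point for $w$ is almost everywhere constant.*

*Proof.* Consider the points at which at least one of the two $u$-blocks lies in $\Omega$. They are good, and they form an open set of full measure. This set is path connected: while one block stays in $\Omega$, all other coordinates can move freely, and we can then exchange the roles of the two blocks. The local constants therefore coincide. □

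Let $\mathfrak d$ be the span of $I$ and all the matrices $\operatorname{diag}(\partial_\xi\log p_i(o))$, for $o,\xi\in\mathbb R^d$. In a regular world, the functionals $X\mapsto X_{ii}-X_{jj}$, $i\ne j$, are pairwise distinct on $\mathfrak d$. They are also nonzero, since each differs from its negative.

**Lemma 3 (Full rank).** *For a regular world, with $H=\mathrm{PGL}_n$ and $M_a(o)=P_aD(o)$, we have $\mathfrak g=\mathfrak l$.*

*Proof.* Lift $\mathfrak g$ to a matrix Lie algebra containing $I$. We have

$$(dM_a)M_a^{-1}=\operatorname{Ad}(M_a)\big((dD)D^{-1}\big),\tag{4}$$

so invariance gives $\mathfrak d\subseteq\mathfrak g$. The off-diagonal matrix units $e_{ij}$ have distinct nonzero weights under $\operatorname{ad}\mathfrak d$. Hence $\mathfrak g$ is spanned by its diagonal elements and the units $e_{ij}$ that it contains. Draw an edge $i\to j$ for each such unit.

The associative algebra generated by $\mathfrak g$ contains all diagonal matrices, because some element of $\mathfrak d$ has distinct entries. It is also invariant under conjugation by a positive matrix $B=T_w(o)$. It therefore contains

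$$e_{jj}B^{-1}e_{ii}B\,e_{ll}=(B^{-1})_{ji}B_{il}\,e_{jl}.$$

For each $j$, some $(B^{-1})_{ji}$ is nonzero, so this algebra contains every matrix. Consequently the graph is strongly connected.

Applying $[e_{ij},e_{jl}]=e_{il}$ along simple paths puts every off-diagonal unit in $\mathfrak g$. These units generate $\mathfrak{sl}_n$. □

**Lemma 4 (Conjugate filters).** *Let $W$ be regular, and suppose that for some $S\in\mathrm{GL}_n(\mathbb R)$,*

$$P'_aD'(o)=c_a(o)\,S^{-1}P_aD(o)S\qquad\text{for all }a,o.\tag{5}$$

*After relabelling $W'$, the matrix $S$ is a multiple of a positive diagonal matrix $F$, and the first two equations of (2) hold.*

*If $P$ is responsive, or the sensors are equal, then $f$ and $g$ are constant and $P'=P$. For equal sensors no relabelling is needed.*

*Proof.* The scalars in (5) are nonzero, so each $P'_a$ is invertible. Equation (5) then shows that $S^{-1}D(0)^{-1}D(o)S$ is diagonal. The ratios $p_i/p_j$ are analytic and non-constant, so $D(0)^{-1}D(o)$ has distinct entries for almost every $o$. Thus $S$ is a monomial matrix, and after relabelling $S=F=\operatorname{diag}(f)$.

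Take $w$ with $T_w>0$. The entries

$$(T'_w)_{ij}=c\,(T_w)_{ij}\,f_j/f_i$$

are nonzero, hence positive. Taking $i=j$ gives $c>0$. So the $f_i$ share a sign, and we may take $f>0$. Then every $c_a(o)$ is positive.

Put $\lambda_a=c_a(0)$ and $G=D(0)FD'(0)^{-1}$. Evaluating (5) at $0$ gives $P'_a=\lambda_aF^{-1}P_aG$. Substituting back gives $D'(o)\propto G^{-1}D(o)F$. These are the first two equations of (2).

Row sums give $\lambda_aP_ag=f$. If $P$ is responsive, then $g$ is constant, hence so is $f$, and $P'=P$.

Suppose instead that the sensors were equal before a relabelling $\rho$. Then $p_{\rho(i)}/p_{\rho(j)}\propto p_i/p_j$, so $\rho$ is the identity by regularity. It follows that $f\propto g$. So $g$ is a positive eigenvector of every $P_a$, and hence of a positive stochastic matrix. Perron's theorem makes $g$ constant. □

### A.2 Proof of Theorem 1

We first treat rivals that lose rank, and then the remaining ones.

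**(i) Some $P'_a$ has rank below $n$.** This includes every rival with fewer than $n$ states. Take $u$ from Lemmas 1 and 3 for $W$ alone, so that $|u|\le n^4$. We claim that the word $uauu$ works.

Write a word containing it as $w=v\,a\,\tilde v$, where $v$ ends with $u$ and $\tilde v$ begins with $uu$. Split the observations as $(x,y)$, with $x$ belonging to $v$ and $y$ to $a\tilde v$. Define

$$z(x)=b_v(x)P_a,\qquad z'(x)=b'_v(x)P'_a,\qquad J(y)=P_a^{-1}T_{a\tilde v}(y).$$

The common function is $Y(x,y)=\chi([z(x)J(y)])$. It also agrees almost everywhere with a Borel function of $(z'(x),y)$.

Near almost every $x_0$, the map $z$ has rank $n-1$, while the analytic map $z'$ has constant rank at most $n-2$. Some direction tangent to the fibre of $z'$ is therefore not tangent to the fibre of $z$. A small translation in that direction, in constant-rank coordinates for $z'$, is a local diffeomorphism $\theta$ satisfying $z'(\theta x)=z'(x)$ and $z(\theta x)\ne z(x)$ near $x_0$.

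By Fubini's theorem, for almost every such $x$,

$$\chi([z(x)J(y)])=\chi([z(\theta x)J(y)])\quad\text{for almost every }y.$$

The group $\mathrm{PGL}_n$ is transitive on pairs of distinct points. So the pair of arguments is a submersion in $y$ at every good point for $a\tilde v$. By (S) and Lemma 2, $Y(x,\cdot)$ is almost everywhere equal to a constant $c(x)$, for almost every $x$.

Now fix any $x_0$ and a nonempty open set $O$ of good points $y$. Since $J(O)$ is open in $\mathrm{PGL}_n$, the sets $[z(x)J(O)]$ contain a common ball for all $x$ near $x_0$. For almost every such $x$, the function $\chi$ equals $c(x)$ almost everywhere on that ball. Thus $c$ is locally constant at every $x_0$, and so it is almost everywhere constant.

**(ii) The rival has $n$ states and invertible matrices.** Apply Lemma 1 to

$$H=\mathrm{PGL}_n\times\mathrm{PGL}_n,\qquad M_a(o)=(P_aD(o),P'_aD'(o)).$$

This gives $\mathfrak g\subseteq\mathfrak l\oplus\mathfrak l$ and a word $u$ with $|uu|\le8n^4$. By Lemma 3, the first projection of $\mathfrak g$ is onto $\mathfrak l$.

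Let $\mathfrak s,\mathfrak s'\subset\mathfrak l$ be the stabilisers of the points $b_0,b_0'$, and set

$$\mathfrak p=\{(X,X')\in\mathfrak g:X\in\mathfrak s\},\qquad\mathfrak p'=\{(X,X')\in\mathfrak g:X'\in\mathfrak s'\}.$$

The algebra $\mathfrak s$ acts on $\mathfrak l/\mathfrak s$ as the full algebra $\mathfrak{gl}_{n-1}$, so it is a maximal subalgebra. Hence $\mathfrak p$ is maximal in $\mathfrak g$, with codimension $n-1$. The codimension of $\mathfrak p'$ is at most $n-1$. It follows that either $\mathfrak p'=\mathfrak p$, or $\mathfrak p$ and $\mathfrak p'$ generate $\mathfrak g$.

**(iii) Equality forces a tilt.** Suppose $\mathfrak p'=\mathfrak p$. The kernel of the second projection is an ideal of $\mathfrak g$ contained in $\mathfrak p$. Its first projection is an ideal of $\mathfrak l$ contained in $\mathfrak s$, so it is zero. The second projection is therefore injective.

By counting dimensions, $\mathfrak g$ is the graph of an automorphism $\tau$ of $\mathfrak l$, and $\tau(\mathfrak s)=\mathfrak s'$. For $n\ge3$, an automorphism of transpose form sends $\mathfrak s$ to the stabiliser of a hyperplane, which fixes no point. So for every $n\ge2$ we have $\tau(X)=S^{-1}XS$, and $b'_0\propto b_0S$.

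The graph is invariant under $\operatorname{Ad}M_a(o)$. Hence $P'_aD'(o)$ and $S^{-1}P_aD(o)S$ induce the same automorphism of $\mathfrak l$, and so they are proportional. By Lemma 4, $W'$ is a tilt of $W$, contrary to assumption.

**(iv) Generation forces constancy.** We are left with the case in which $\mathfrak p$ and $\mathfrak p'$ generate $\mathfrak g$. Let $w$ contain $uu$, and let $o_0$ be good for $w$.

Let $\Gamma$ be the connected immersed subgroup of $H$ with Lie algebra $\mathfrak g$. The map $M_w$ is tangent to the foliation of $H$ by the cosets $\Gamma h$. It therefore maps smoothly into the leaf $\Gamma M_w(o_0)$, and is a submersion into that leaf near $o_0$. On the leaf, define

$$\phi(A,A')=\chi(b_0A),\qquad\phi'(A,A')=\chi'(b'_0A').$$

The function $\phi$ is invariant under left multiplication by $\exp\mathfrak p$, and $\phi'$ is invariant under left multiplication by $\exp\mathfrak p'$. They agree almost everywhere on a neighbourhood of $M_w(o_0)$.

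On that neighbourhood, $\phi$ is therefore annihilated, as a distribution, by the right-invariant vector fields of both $\mathfrak p$ and $\mathfrak p'$. It is then annihilated by their iterated brackets, which span the tangent spaces of the leaf. So $\phi$ is locally constant there, and $\chi\circ b_w=\phi\circ M_w$ is locally constant at $o_0$. Lemma 2 completes the proof. □

### A.3 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** If $W'$ were not a tilt of $W$, the word given by Theorem 1 would occur in some witness $w\in\mathcal W$. Then $Y_w$ would be almost surely constant, a contradiction. This proves (a). A tilt satisfies (5), so (b) and (c) follow from Lemma 4 and (2). □

**Responsive kernels.** Suppose one action has matrix $I$. A positive $g$ with all $P_ag$ proportional is then an eigenvector of every $P_a$. If $P$ is mixing, Perron's theorem makes $g$ constant.

Now let $m\ge3$. For almost every $(P_1,P_2)$, the matrix $P_1^{-1}P_2$ has simple spectrum. Indeed, its discriminant is a rational function, which is nonzero when $P_1=I$ and $P_2$ is triangular with distinct diagonal entries. So only finitely many directions $g$ satisfy $P_1g\propto P_2g$. For each non-constant one, the vector $P_3g$ has a density on $\mathbb R^n$ as $P_3$ varies. It is therefore almost never proportional to $P_1g$.

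**Corollary 1.** Both sensors satisfy Definition 1. Given a word $u$, obtain $w$ by appending a word of length $\ell$ with positive product. Just before the last observation, the predicted belief has full support.

In case (a), the last observation adds an arbitrary vector to the log-belief. So $b_w$ has a positive density on the open simplex. Suppose $Y_w=\alpha$ almost surely. By continuity of $Q^*$, the action $\alpha$ is then optimal at every belief. The optimal value is therefore $bV^\alpha$, where $V^\alpha$ is the state-value vector of always playing $\alpha$. Optimality at point masses gives

$$r(s,a)+\gamma(P_aV^\alpha)(s)\le V^\alpha(s)\qquad\text{for all }s,a.$$

So $\alpha$ is optimal throughout the fully observed MDP, contrary to assumption.

In case (b), the belief tends to $\delta_1$ or $\delta_n$ as the last observation tends to $-\infty$ or $+\infty$. By continuity, any action optimal near a point mass is optimal at it. Hence $Y_w$ lies in each of two disjoint sets with positive probability. □

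### A.4 Proof of Theorem 3

Suppose the bound fails. Then there are kernels $P^j\in\mathcal K$ and belief policies $\chi^j$, with beliefs $b^j_w$ and behaviours $Y^j$, such that

$$h_j:=\|P^j-P\|>0,\qquad\operatorname{dis}(Y,Y^j)=o(h_j).$$

Pass to a subsequence with $P^j\to P'\in\mathcal K$. In each of two cases we find a witness $w$ for which $Y_w$ is almost surely constant, which is a contradiction.

We use one consequence of the inverse function theorem.

> **(D)** Suppose $\Psi_j\to\Psi$ in $C^1$ near $o_0$, and $\Psi$ is a submersion at $o_0$. Then, for large $j$, the law of $\Psi_j(o)$ dominates a fixed positive multiple of Lebesgue measure on a fixed neighbourhood of $\Psi(o_0)$.

To see this, add coordinates that complete $\Psi$ to a local diffeomorphism, and use the same coordinates for $\Psi_j$. The density of $o$ is bounded below near $o_0$.

**(i) The case $P'\ne P$.** Form $\mathfrak g\subseteq\mathfrak l\oplus\mathfrak l$ for $P$ and $P'$ as in Appendix A.2(ii). Both projections are onto, by Lemma 3. Since $\mathfrak l$ is simple, $\mathfrak g$ is either $\mathfrak l\oplus\mathfrak l$ or the graph of an automorphism $\tau$.

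Suppose it is a graph. The sensors are equal, so (4) shows that $\tau$ fixes $\mathfrak d$ modulo scalars. Choose $X=\operatorname{diag}(x)\in\mathfrak d$ with all differences $x_i-x_l$, $i\neq l$, distinct. If $\tau$ had transpose form, then $x_{\rho(i)}=c-x_i$ for some permutation $\rho$ and scalar $c$. Distinctness would force $\rho(l)=i$ for all $i\ne l$, which is impossible for $n\ge3$.

So $\tau$ is a conjugation, and (5) holds as in Appendix A.2(iii). Lemma 4 then gives $P'=P$, a contradiction. Hence $\mathfrak g=\mathfrak l\oplus\mathfrak l$.

Take a witness $w$ containing the word $uu$ from Lemma 1, and a good point $o_0$. The map $(b_w,b'_w)$ is a submersion at $o_0$. By (D), there are balls $B,B'$, with $B$ centred at $b_w(o_0)$, such that

$$\int_B\int_{B'}|\chi_w(x)-\chi^j_w(y)|\,dy\,dx\to0.$$

So $\chi_w$ is almost everywhere constant on $B$. By Lemma 2, $Y_w$ is almost surely constant.

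**(ii) The case $P'=P$: linearisation.** Pass to a further subsequence with $(P^j-P)/h_j\to\Xi$. Then $\Xi\neq0$ and $\Xi_a\mathbf 1=0$ for every $a$.

Let $H$ be the tangent group of $\mathrm{PGL}_n$. Its elements are invertible matrices over $\mathbb R[\varepsilon]/(\varepsilon^2)$ modulo scalars, and its Lie algebra is $\mathfrak l+\varepsilon\mathfrak l$. Apply Lemma 1 to

$$M_a(o)=(P_a+\varepsilon\Xi_a)D(o).$$

We claim that $\mathfrak g=\mathfrak l+\varepsilon\mathfrak l$.

By Lemma 3, $\mathfrak g$ projects onto $\mathfrak l$. So $\mathfrak g\cap\varepsilon\mathfrak l$ is $\varepsilon$ times an ideal of $\mathfrak l$. If the claim fails, this intersection is zero, and $\mathfrak g$ is the graph of a derivation:

$$\mathfrak g=\{X+\varepsilon[Z,X]:X\in\mathfrak l\}=\operatorname{Ad}(I+\varepsilon Z)\,\mathfrak l.$$

By (4), $\mathfrak d\subseteq\mathfrak g$. For $X\in\mathfrak d$, the matrix $[Z,X]$ is thus scalar, and it has zero diagonal, so it vanishes. Hence $Z=\operatorname{diag}(z)$.

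It follows that $D(o)$ normalises $\mathfrak g$, and therefore so does $P_a+\varepsilon\Xi_a$. Write

$$(I-\varepsilon Z)(P_a+\varepsilon\Xi_a)(I+\varepsilon Z)=(I+\varepsilon N_a)P_a.$$

This element normalises $\mathfrak l$. So $N_a$ is central in $\mathfrak l$, that is, $N_a=\kappa_aI$. Comparing coefficients of $\varepsilon$ gives

$$\Xi_a=ZP_a-P_aZ+\kappa_aP_a.$$

Row sums give $z-P_az+\kappa_a\mathbf 1=0$. Multiplying by a stationary distribution of $P_a$ gives $\kappa_a=0$. So every $P_a$ fixes $z$, and mixing makes $z$ constant. Then $\Xi=0$, a contradiction. This proves the claim.

**(iii) The case $P'=P$: conclusion.** Take a witness $w$ containing the word $uu$ from this application of Lemma 1, and a good point $o_0$. Let $\dot b_w$ be the derivative of $b_w$ with respect to the kernel in the direction $\Xi$.

The group $H$ is transitive on the tangent bundle of $\mathbb P^{n-1}$, so $(b_w,\dot b_w)$ is a submersion at $o_0$. In the affine coordinates of the simplex,

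$$\Psi_j=\big(b_w,\ (b^j_w-b_w)/h_j\big)\longrightarrow(b_w,\dot b_w)\quad\text{in }C^1\text{ near }o_0.$$

Apply (D) and substitute $x=b^j_w$. This gives balls $B,B'$, with $B$ centred at $b_w(o_0)$, such that

$$\int_{B'}\int_B|\chi_w(x-h_jy)-\chi^j_w(x)|\,dx\,dy=o(h_j).\tag{6}$$

For $\zeta\in C_c^\infty(B)$, uniformly in $y\in B'$,

$$\int\chi_w(x-h_jy)\zeta(x)\,dx=\int\chi_w\zeta+h_j\,y\cdot\!\int\chi_w\nabla\zeta+O(h_j^2).$$

By (6), there are constants $c_j$ such that the function $y\mapsto c_j+y\cdot\int\chi_w\nabla\zeta$ tends to zero in $L^1(B')$. This forces $\int\chi_w\nabla\zeta=0$.

As $\zeta$ was arbitrary, $\chi_w$ is almost everywhere constant on $B$. So $Y_w$ is locally constant at every good point, and Lemma 2 makes it almost surely constant. □

### A.5 Proof of Theorem 4

**(i) Continuity.** Write

$$Q^*(b,a)=\int r(s,a)\,b(ds)+\gamma\Phi(bP_a),$$

where $\Phi$ is the optimal value just before an observation. The function $\Phi$ is a supremum of integrals of uniformly bounded functions, so it is Lipschitz in total variation. The map $b\mapsto bP_a$ is continuous from the weak topology to total variation, because the density is jointly continuous. Thus $Q^*$ is weakly continuous, in both environments.

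**(ii) A translation symmetry.** Represent the belief proportional to $e^fb_0$ by $f\in C(\mathcal S)/\mathbb R$. These beliefs are weakly dense. An observation $o$ translates $f$ by $\ell_o$.

Fix an action $\alpha$. Let $U$ and $U'$ be the open sets of $f$ at which $\alpha$ is uniquely optimal in the two environments. Agreement after the first observation makes $U$ and $U'$ equal almost everywhere for a measure of full support. They therefore have the same closure $K$.

Fix a first action $a$ and a first observation with posterior $b$. Let $g$ and $g'$ represent $bP_a$ and $bP'_a$. For almost every first observation, agreement after the second observation gives $K-g=K-g'$, by the same argument. So $K$ is invariant under translation by all integer multiples of $q=g-g'$.

**(iii) The symmetry is trivial.** Let $s_1,s_2$ have different unique optimal actions $\alpha,\tilde\alpha$, and suppose $q(s_1)\ne q(s_2)$. For small $\eta>0$, the action $\tilde\alpha$ is uniquely optimal at

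$$\nu=\eta\delta_{s_1}+(1-\eta)\delta_{s_2}.$$

For a suitable integer $N$, the action $\alpha$ is uniquely optimal at the belief proportional to $e^{Nq}\nu$.

Choose $f_j$ whose beliefs converge weakly to $\nu$. For large $j$ we have $f_j+Nq\in U\subseteq K$. But $f_j\notin K$, because $\alpha$ is optimal throughout $K$. This contradicts (ii).

So $q$ takes equal values at any two states with different unique optimal actions. At least two such actions occur, so $q$ is constant on a dense set, and hence on $\mathcal S$. Thus $bP_a=bP'_a$ for a weakly dense set of beliefs $b$. Continuity gives $P_a=P'_a$. □

### A.6 Proof of Theorem 5

**(i) Available queries.** By affine independence, we can choose an observation with any prescribed log-likelihood vector $U\in\mathbb R^n$, modulo constants. A query with one observation then returns $\chi(\operatorname{softmax}U)$. In particular, $n$ queries reveal the actions $\alpha_i$.

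With two observations, we can set the first posterior to any positive $b$, force an action $a$, and obtain

$$\chi(\operatorname{softmax}(\log z+U)),\qquad z=bP_a.$$

We use the uniform belief $\bar b$ and the beliefs $b^s=(\bar b+\delta_s)/2$. For these, every entry of $z$ is at least $\beta/(2n)$, and

$$P_a(s,\cdot)=2\,b^sP_a-\bar bP_a.\tag{7}$$

**(ii) Measuring one ratio.** Fix $i,j$ with $\alpha_i\ne\alpha_j$. Put

$$B=\log(2n/\beta),\qquad L=B+\log(n/\eta),\qquad y_l=\log(z_l/z_j).$$

Then $y_j=0$ and $|y_l|\le B$. Let $I(x)$ be the indicator that $\chi(\operatorname{softmax}x)=\alpha_i$.

Draw the coordinates of $U$ independently. Set $U_j=0$, take $U_i$ uniform on $[-L,L]$, and take each remaining coordinate uniform on $[-L-M,-L]$.

Condition on the coordinates other than $i,j$. In $U+y$ they are all at most $-\log(n/\eta)$. As a function of coordinate $i$, the indicator therefore equals $1$ above $\log(n/\eta)$ and $0$ below $-\log(n/\eta)$. Shifting the interval $[-L,L]$ by $y_i$ changes its integral by exactly $y_i$. Hence

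$$\mathbb E\,I(U+y)=\mathbb E\,I(U+y-y_ie_i)+\frac{y_i}{2L}.$$

The laws of $U+y-y_ie_i$ and $U$ differ by at most $nB/M$ in total variation. Therefore

$$\Big|\,2L\big(\mathbb E\,I(U+y)-\mathbb E\,I(U)\big)-\log\frac{z_i}{z_j}\,\Big|\le\frac{2LnB}{M}.$$

Put $\epsilon'=\epsilon/24$ and $M=4LnB/\epsilon'$. Both expectations can be sampled by queries. By Hoeffding's inequality, $O(L^2\epsilon^{-2}\log(1/\delta'))$ queries estimate $\log(z_i/z_j)$ within $\epsilon'$, with probability at least $1-\delta'$.

**(iii) Assembling the kernel.** Join two states when their actions $\alpha_i$ differ. This graph has a spanning tree of depth at most two, rooted at state $1$. Measuring its $n-1$ edges gives every $\log(z_i/z_1)$ within $2\epsilon'$.

After normalisation, the $\ell_1$-error in $z$ is at most $e^{4\epsilon'}-1\le8\epsilon'$. By (7), each row of $P$ is recovered within $24\epsilon'=\epsilon$.

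There are fewer than $mn^2$ measurements in total. Taking $\delta'=\delta/(mn^2)$ and applying a union bound gives the result. □
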